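# Short proofs of non-acceleration and acceleration for SGD with momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Belkin proved two theorems about momentum in interpolating least squares. SGD with Nesterov momentum can fail to improve on SGD, however it is tuned. Their modified method, MaSS, attains an accelerated rate at every mini-batch size.

The original proof of the first theorem uses explicit eigenvalues of $4\times4$ matrices, five asymptotic cases and a rank computation. We replace these steps by one increasing quadratic form and the values of a quadratic polynomial at $0$ and $1$. The argument needs no expansion in the condition number $\kappa$, and it gives the explicit lower bound $(1-\frac{8}{3\kappa})^t$. We also shorten the proof of the second theorem by completing a square.

## 1 Introduction

When a model interpolates its training data, the noise in a stochastic gradient vanishes at the solution. On least-squares problems, SGD with a constant step size then converges exponentially, and one may ask whether momentum improves the exponent. Liu and Belkin [1] studied this question for the iteration

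$$
\begin{aligned}
\mathbf w_{t+1}&=\mathbf u_t-\eta\tilde\nabla f(\mathbf u_t),\\
\mathbf u_{t+1}&=(1+\gamma)\mathbf w_{t+1}-\gamma\mathbf w_t+\underline{\eta_2\tilde\nabla f(\mathbf u_t)},
\end{aligned}\tag{1}
$$

started at $\mathbf u_0=\mathbf w_0$, where $\tilde\nabla f$ is a stochastic gradient. This is MaSS. Dropping the underlined term gives SGD+Nesterov.

Their answer has two halves: SGD+Nesterov does not accelerate in general, and MaSS does. We prove both from the update rules.

The main simplification is in the first half. As in [1], a large step makes a steep coordinate diverge, while a small step makes a flat coordinate slow. Each step of this plan has a proof of a few lines.

| Step | Proof in [1] | Proof here |
|---|---|---|
| Large steps diverge | Quartic characteristic polynomial | Add two moment identities |
| Small steps are slow | Cubic formula and five asymptotic cases | Evaluate a quadratic at $0$ and $1$ |
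| The iterates actually exhibit these rates | Rank of a matrix of moments | One conditional variance |

The original proof of the second half is already short, and our gain there is smaller. We keep its potential, which is part of the statement. One completed square replaces the three-point identity and the bookkeeping of the look-ahead terms.

Section 2 fixes notation. Sections 3 and 4 state the results, and the appendices contain the complete proofs.

### 1.1 Related Work

Kidambi et al. [2] proved non-acceleration for the stochastic Heavy Ball method and conjectured it for Nesterov's method. The two-coordinate example and the plan above come from [2] and [1].

Several later works study the step sizes that momentum permits. Velikanov et al. [3] use generating functions, Andreyev et al. [4] use second-moment recursions, and Wang et al. [5] use a renewal equation. Morwani et al. [6] give lower bounds on contraction rates across batch sizes. Closest to our Lemma 2 is Wu [7], whose exact analysis of scalar Nesterov iterations with random curvature identifies the critical kurtosis $3$. We do not claim the stability threshold as new. Our contribution is a short route to the whole theorem, including its bound at every large time.

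Proving instability with an increasing function is Chetaev's classical method. The variable $z_t$ used below is a rescaling of a standard auxiliary sequence for momentum methods [8].

Potentials involving the inverse Hessian appear in work on accelerated Kaczmarz iterations [9] and accelerated SGD [10]. Even et al. [11] give a simple analysis with such a potential for a different algorithm, whose steps occur at Poisson times. Gupta et al. [12] analyze a reparametrization of MaSS under a different noise assumption.

## 2 Notations and Preliminaries

Let $P$ be a distribution on $\mathbb R^d$ with finite fourth moments, and label $\mathbf x\sim P$ by $y=\langle\mathbf w^*,\mathbf x\rangle$. For a finite dataset, $P$ is uniform on the data points. Write $\|\mathbf w\|_A^2=\mathbf w^TA\mathbf w$ and $H=\mathbb E[\mathbf x\mathbf x^T]$. The loss is

$$f(\mathbf w)=\tfrac12\mathbb E(\mathbf x^T\mathbf w-y)^2=\tfrac12\|\mathbf w-\mathbf w^*\|_H^2 .$$

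Each iteration draws $m$ independent samples from $P$ and uses $\tilde\nabla f(\mathbf u)=\tilde H_m(\mathbf u-\mathbf w^*)$, where $\tilde H_m=\frac1m\sum_{i=1}^m\mathbf x_i\mathbf x_i^T$. Expectations are over these samples, with $\mathbf w_0$ fixed.

We take $\mathbf w^*$ to be the solution closest to $\mathbf w_0$. All errors and gradients then lie in the range of $H$, so we work in that subspace, where $H$ is invertible. Let $L$ and $\mu$ be its largest and smallest eigenvalues there, and let $\kappa=L/\mu$. In the proofs we translate so that $\mathbf w^*=0$.

**Stochastic Condition Numbers.** As in [1, 10], let $L_1$ and $\tilde\kappa$ be the least constants with

$$\mathbb E[\|\mathbf x\|^2\mathbf x\mathbf x^T]\preceq L_1H,\qquad \mathbb E[\|\mathbf x\|_{H^{-1}}^2\mathbf x\mathbf x^T]\preceq\tilde\kappa H,$$

and put

$$L_m=\frac{L_1+(m-1)L}{m},\qquad \kappa_m=\frac{L_m}{\mu},\qquad\tilde\kappa_m=\frac{\tilde\kappa+m-1}{m}.$$

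By independence, $\mathbb E[\tilde H_mA\tilde H_m]=\frac1m\mathbb E[\|\mathbf x\|_A^2\mathbf x\mathbf x^T]+\frac{m-1}mHAH$. Taking $A=I$ and $A=H^{-1}$ gives

$$\mathbb E\|\tilde H_m\mathbf u\|^2\le L_m\|\mathbf u\|_H^2,\qquad \mathbb E\|\tilde H_m\mathbf u\|_{H^{-1}}^2\le\tilde\kappa_m\|\mathbf u\|_H^2.\tag{2}$$

By Jensen's inequality, these bounds force $L_m\ge L$ and $\tilde\kappa_m\ge1$.

## 3 Non-acceleration of SGD+Nesterov

In this section $m=1$ and $\eta_2=0$. Call a distribution $P$ on $\mathbb R^2$ *decoupled* if it is supported on the two coordinate axes and $H=\operatorname{diag}(L,\mu)$ with $L\ge\mu>0$. Its *kurtosis* is that of the steep coordinate:

$$c=\mathbb E[(x^{[1]})^4]/L^2 .$$

In the **component decoupled model** of [1], $\mathbf x$ equals $\sigma_1\zeta\mathbf e_1$ or $\sigma_2\zeta\mathbf e_2$ with probability $\frac12$ each, where $\zeta\sim\mathcal N(0,2)$ and $\sigma_1>\sigma_2>0$. Here $L=\sigma_1^2$, $\mu=\sigma_2^2$ and $c=6$.

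**Theorem 1 (Non-acceleration of SGD+Nesterov).** *Let $P$ be decoupled with kurtosis $c>3$. Set $C=8/(c-3)$, and let $\kappa\ge C$. Suppose both coordinates of $\mathbf w_0-\mathbf w^*$ are non-zero. Then for every $\eta>0$ and $\gamma\in(0,1)$ there is a $T$ such that*

$$\mathbb E f(\mathbf w_t)-f(\mathbf w^*)\ \ge\ \Big(1-\frac C\kappa\Big)^t\big[f(\mathbf w_0)-f(\mathbf w^*)\big]\qquad\text{for all }t>T.\tag{3}$$

*In the component decoupled model, $C=8/3$.*

An initialization drawn from a density meets the hypothesis with probability one. The condition $\kappa\ge C$ says only that the base in (3) is non-negative.

**Remark 1 (Finite datasets).** Theorem 1 of [1] is phrased for $n$ points drawn from the model, while its proof uses the moments of the model itself. The theorem above covers both settings.

The empirical distribution is also supported on the axes. Its kurtosis $\hat c$ and the ratios $\hat H_{jj}/\sigma_j^2$ do not involve $\sigma_1,\sigma_2$. By the strong law of large numbers, they tend to $6$ and $1$ respectively. Hence, almost surely, (3) holds with $C=3$ for all $n$ beyond a threshold independent of $\sigma_1,\sigma_2,\eta,\gamma$. Here $\kappa\ge3$ may be either the empirical or the population condition number. Appendix C shows that the bound cannot hold for almost every dataset of a fixed size.

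The proof also recovers the divergence of SGD+Nesterov at the step size $1/L_1$ [1, Corollary 1].

**Corollary 1.** *In the component decoupled model, let $\eta=1/(6\sigma_1^2)$ and $\gamma\in[0.6,1]$. For $\mathbf w_0$ as in Theorem 1, $\mathbb Ef(\mathbf w_t)\to\infty$.*

Both results are proved in Appendix A.

## 4 MaSS: Accelerated Convergence

The convergence theorem of [1] concerns the following form of MaSS, started at $\mathbf u_0=\mathbf v_0=\mathbf w_0$:

$$
\begin{aligned}
\mathbf w_{t+1}&=\mathbf u_t-\eta\tilde\nabla f(\mathbf u_t),\\
\mathbf v_{t+1}&=(1-\alpha)\mathbf v_t+\alpha\mathbf u_t-\delta\tilde\nabla f(\mathbf u_t),\\
\mathbf u_{t+1}&=(\alpha\mathbf v_{t+1}+\mathbf w_{t+1})/(1+\alpha).
\end{aligned}\tag{4}
$$

Eliminating $\mathbf v$ gives (1) with $\gamma=\frac{1-\alpha}{1+\alpha}$ and $\eta_2=\frac{\eta-\alpha\delta}{1+\alpha}$.

**Theorem 2 (Convergence of MaSS).** *Let $m\ge1$, and let $\eta,\alpha,\delta>0$ satisfy*

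$$\alpha/\delta\le\mu,\qquad \Delta:=\alpha\delta\tilde\kappa_m+\eta(\eta L_m-2)\le0.\tag{5}$$

*Then $\mathcal F_t=\|\mathbf v_t-\mathbf w^*\|_{H^{-1}}^2+\frac\delta\alpha\|\mathbf w_t-\mathbf w^*\|^2$ satisfies*

$$\mathbb E\mathcal F_t\le(1-\alpha)^t\mathcal F_0 .$$

*In particular, $\mathbb E\|\mathbf w_t-\mathbf w^*\|^2\le\frac\alpha\delta\mathcal F_0(1-\alpha)^t$. The same rate holds almost surely, with a finite random prefactor.*

The proof is in Appendix B.

**Hyper-parameter Selection.** The choice made in [1] is

$$\eta=\frac1{L_m},\qquad\alpha=\frac1{\sqrt{\kappa_m\tilde\kappa_m}},\qquad\delta=\frac{\eta}{\alpha\tilde\kappa_m}.\tag{6}$$

It gives $\alpha/\delta=\alpha^2\tilde\kappa_mL_m=\mu$ and $\Delta=\eta-\eta=0$. Theorem 2 therefore yields the accelerated rate.

**Theorem 3 (Acceleration of MaSS).** *With the parameters (6),*

$$\mathbb E\|\mathbf w_t-\mathbf w^*\|^2\le2\Big(1-\frac1{\sqrt{\kappa_m\tilde\kappa_m}}\Big)^t\|\mathbf w_0-\mathbf w^*\|^2.$$

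## A Proof of Theorem 1

*Notations and proof setup.* For decoupled data, $\mathbf x\mathbf x^T$ is diagonal. Each coordinate $j$ therefore obeys a scalar recursion

$$w_{t+1}=(1-h_t)u_t,\qquad u_{t+1}=(1+\gamma)w_{t+1}-\gamma w_t,\qquad u_0=w_0\ne0,\tag{7}$$

where the $h_t=\eta(x_t^{[j]})^2$ are i.i.d. Put

$$a=\mathbb Eh_t,\qquad b=\mathbb E(1-h_t)^2,\qquad \nu=\operatorname{Var}h_t,\qquad W_t=\mathbb Ew_t^2,\qquad U_t=\mathbb Eu_t^2 .$$

Since $h_t$ is independent of $(w_t,u_t)$, we have $W_{t+1}=bU_t$. Also $b\ge\nu>0$, because $h_t$ has positive mean and vanishes whenever the sample lies on the other axis. We allow $\gamma\in(0,1]$.

*Proof idea.* The noise keeps $W_t$ from dropping abruptly, even when the mean oscillates. So it suffices to bound from below a quantity involving two consecutive iterates. We use a quadratic one for the steep coordinate and a linear one for the flat coordinate.

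**Lemma 1.** *In either coordinate, $W_{t+1}\ge\nu W_t$ for all $t\ge0$.*

**Lemma 2.** *In the first coordinate, $W_t\to\infty$ if*

$$D:=(1+\gamma)\big(ca-2(1-\gamma)\big)+a\gamma(1+2\gamma)(ca-2)>0.$$

*This holds in particular when $(c-3)a\ge2(1-\gamma)$.*

**Lemma 3.** *In either coordinate, if $4a<1-\gamma$, there is a $k>0$ such that $W_t\ge k\big(1-\frac{4a}{1-\gamma}\big)^t$ for all $t\ge1$.*

*Proof of Lemma 1.* Given $(w_t,u_t)$, the variance of $u_{t+1}$ is $(1+\gamma)^2\nu u_t^2$. Hence $U_{t+1}\ge\nu U_t$. Multiplying by $b$ gives $W_{t+2}\ge\nu W_{t+1}$. Finally, $W_1=bW_0\ge\nu W_0$. ∎

*Proof of Lemma 2.* Here $\mathbb Eh_t^2=ca^2$, so $b=1+a(ca-2)$. By (7), the variable $z_t=u_t-\gamma w_t$ satisfies $z_{t+1}=z_t-h_tu_t$. Let

$$Z_t=\mathbb Ez_t^2,\qquad X_t=\mathbb E[w_tu_t],\qquad q=1+\gamma(1-a).$$

Square the update of $z$, multiply the update of $u$ by $w_{t+1}$, and take expectations:

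$$
\begin{aligned}
Z_{t+1}-Z_t&=a(ca-2)\,U_t+2a\gamma X_t,\\
X_{t+1}-X_t&=(1+\gamma)b\,U_t-qX_t.
\end{aligned}
$$

The combination $V_t=qZ_t+2a\gamma X_t$ cancels $X_t$ on the right, leaving

$$V_{t+1}-V_t=a\big[q(ca-2)+2\gamma(1+\gamma)b\big]U_t=aD\,U_t .$$

It starts positive: since $q\ge-a\gamma$,

$$V_0=\big[q(1-\gamma)^2+2a\gamma\big]w_0^2\ge a\gamma w_0^2>0 .$$

Now $V_t$ is the expectation of a fixed quadratic form in $(w_t,u_t)$, and $W_t\le bU_t/\nu$ by Lemma 1. Thus $V_t\le KU_t$ for some $K>0$ independent of $t$. If $D>0$, it follows that $V_{t+1}\ge(1+aD/K)V_t$. Hence $W_{t+1}=bU_t\ge bV_t/K\to\infty$.

For the last claim, $ca-2>-2$ and $2\gamma(1+2\gamma)\le3(1+\gamma)$ give

$$D>(1+\gamma)\big[(c-3)a-2(1-\gamma)\big].\qquad∎$$

*Proof of Lemma 3.* The means $M_t=\mathbb Ew_t$, with $M_{-1}=w_0$, satisfy

$$M_{t+1}=(1-a)\big[(1+\gamma)M_t-\gamma M_{t-1}\big].$$

Factor the characteristic polynomial over $\mathbb C$:

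$$\lambda^2-(1-a)(1+\gamma)\lambda+(1-a)\gamma=(\lambda-r)(\lambda-s),\qquad|s|\le|r|.$$

At $\lambda=0$ this reads $rs=(1-a)\gamma$, so $|s|\le\sqrt\gamma\le\frac{1+\gamma}2$. At $\lambda=1$ it reads $(1-r)(1-s)=a$. Therefore

$$|1-r|\le\frac{2a}{1-\gamma}<\frac12,\qquad\text{and so}\qquad|r|^2\ge1-\frac{4a}{1-\gamma}.$$

The recursion says that $M_{t+1}-sM_t=r(M_t-sM_{t-1})$. Hence $M_t-sM_{t-1}=r^t(1-s)w_0$. Using $|s|<1$, $M_t^2\le W_t$ and Lemma 1, we get for $t\ge1$

$$|1-s|^2w_0^2\,|r|^{2t}\le2(W_t+W_{t-1})\le2(1+1/\nu)\,W_t.\qquad∎$$

*Proof of Theorem 1.* The two coordinates have $a=\eta L$ and $a=\eta\mu$, and $2\,\mathbb Ef(\mathbf w_t)=LW_t^{[1]}+\mu W_t^{[2]}$.

If $(c-3)\eta L\ge2(1-\gamma)$, then $\mathbb Ef(\mathbf w_t)\to\infty$ by Lemma 2, and (3) follows. Otherwise

$$\theta:=\frac{4\eta\mu}{1-\gamma}<\frac{8}{(c-3)\kappa}=\frac C\kappa\le1,$$

and Lemma 3 gives $\mathbb Ef(\mathbf w_t)\ge\frac{\mu k}2(1-\theta)^t$. Since $1-\theta>1-C/\kappa\ge0$, this exceeds $(1-C/\kappa)^tf(\mathbf w_0)$ for all large $t$. ∎

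*Proof of Corollary 1.* With $c=6$ and $a=1/6$, we have $D=(10\gamma^2+5\gamma-6)/6\ge0.1$ for $\gamma\ge0.6$. Apply Lemma 2. ∎

## B Proof of Theorem 2

Define the norm $\|\mathbf v\|_*^2=\frac\alpha\delta\|\mathbf v\|_{H^{-1}}^2$, and let

$$F_t=\tfrac\alpha\delta\mathcal F_t=\|\mathbf v_t\|_*^2+\|\mathbf w_t\|^2 .$$

The first condition in (5) says exactly that $\|\cdot\|_*\le\|\cdot\|$. Write $\mathbb E_t$ for expectation over the mini-batch of step $t$, given the past.

**Lemma 4.** *If $\alpha/\delta\le\mu$ and $\alpha\le1$, then $\mathbb E_tF_{t+1}\le(1-\alpha)F_t+\Delta\|\mathbf u_t\|_H^2$, whatever the sign of $\Delta$.*

*Proof.* Drop the index $t$, and let $\mathbf p=(1-\alpha)\mathbf v+\alpha\mathbf u$. From $(1+\alpha)\mathbf u=\alpha\mathbf v+\mathbf w$ we get

$$\mathbf p=\frac{\mathbf v+\alpha\mathbf w}{1+\alpha},\qquad\mathbf u-\alpha\mathbf p=(1-\alpha)\mathbf w .$$

Expand $F_{t+1}=\|\mathbf p-\delta\tilde H_m\mathbf u\|_*^2+\|\mathbf u-\eta\tilde H_m\mathbf u\|^2$, apply (2), and complete the square:

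$$
\begin{aligned}
\mathbb E_tF_{t+1}-\Delta\|\mathbf u\|_H^2
&\le\|\mathbf p\|_*^2-2\alpha\langle\mathbf p,\mathbf u\rangle+\|\mathbf u\|^2\\
&=\|\mathbf p\|_*^2-\alpha^2\|\mathbf p\|^2+(1-\alpha)^2\|\mathbf w\|^2\\
&\le(1-\alpha)\big[(1+\alpha)\|\mathbf p\|_*^2+(1-\alpha)\|\mathbf w\|^2\big].
\end{aligned}
$$

By convexity and $\|\mathbf w\|_*\le\|\mathbf w\|$, we have $(1+\alpha)\|\mathbf p\|_*^2\le\|\mathbf v\|_*^2+\alpha\|\mathbf w\|^2$. So the bracket is at most $F_t$. ∎

*Proof of Theorem 2.* By (5) and $\tilde\kappa_m\ge1$,

$$\alpha^2\le\mu\alpha\delta\le\mu\eta(2-\eta L_m)\le\mu/L_m\le1 .$$

Lemma 4 now gives $\mathbb E_tF_{t+1}\le(1-\alpha)F_t$, and iterating proves the bounds in expectation. If $\alpha<1$, then $(1-\alpha)^{-t}F_t$ is a non-negative supermartingale, so it is almost surely bounded. If $\alpha=1$, then $F_t=0$ almost surely for $t\ge1$. ∎

## C Datasets of a Fixed Size

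This appendix is not used above. It explains why Remark 1 takes $n$ large: on some datasets drawn from the model, SGD+Nesterov does accelerate.

Fix $n\ge3$. With positive probability, $n-1$ points lie on the first axis with nearly equal lengths, and one lies on the second. The empirical kurtosis $c_1$ of the first coordinate is then close to $n/(n-1)$, so $1<c_1<2$. Let $c_2$ be the kurtosis of the second coordinate. Keep these draws fixed and let $\sigma_1/\sigma_2\to\infty$, which changes neither $c_1$ nor $c_2$.

With the empirical $L$ and $\mu$, choose

$$\eta=\frac{2-c_1}{c_1L},\qquad\alpha=\sqrt{\eta\mu}<1,\qquad\delta=\frac\eta\alpha .$$

Then $\eta_2=0$, so (4) is SGD+Nesterov, and $\alpha/\delta=\mu$. Apply Lemma 4 to each coordinate as a one-dimensional problem. Its last term is

$$a_j(c_j+c_ja_j-2)\,u_t^2,\qquad a_1=\eta L,\quad a_2=\alpha^2 .$$

For $j=1$ this vanishes. For $j=2$ we have $u_t^2\le v_t^2+w_t^2=F_t$, so the term is at most $2c_2\alpha^2F_t$. Hence

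$$\mathbb Ef(\mathbf w_t)=O\big((1-\alpha+2c_2\alpha^2)^t\big),\qquad\alpha=\Theta(\kappa^{-1/2}).$$

On these datasets, (3) fails for every constant $C$ once $\kappa$ is large enough.
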